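# Sharp Exponents for Pointwise Recovery of Multivariate Spikes by Shrinkage in Any Tight Frame

Claude

*Autonomous unpublished manuscript*

**Abstract:** In one dimension, a thresholded wavelet estimator recovers spikes of unknown width at the optimal pointwise rate, apart from a logarithmic factor. We ask whether any orthonormal basis or tight frame does the same in $d$ dimensions, where a spike also has an unknown elongation and orientation. We work in Gaussian white noise, with spikes of volume at least of order $1/\omega$ whose profiles have smoothness $r$, measured by weighted integrability of the Fourier transform. Up to logarithmic factors, the minimax pointwise mean squared error is $(\omega/n)^{2r/(2r+d)}$. We show that the best term-by-term shrinkage estimator, optimized over all tight frames and all non-random shrinkage rules, has this rate with $\omega$ replaced by $\omega^{2-1/\lceil d/2\rceil}$. If $\omega$ is unknown, the smallest possible worst-case loss of effective sample size is a factor $n^{r/(5r+2)}$ in the plane and $n^{1/3}$ in three dimensions, and we find the exponent for every $d$. If $r$ is also unknown, we determine the trade-off between the exponents for the smooth background and for the spikes. The lower bounds extend to block thresholding with short orthogonal blocks.

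*Key words and phrases:* Anisotropy, convergence rate, local adaptivity, thresholding, tight frame, uncertainty principle, wavelet.

## 1. Introduction

### 1.1. Motivation

Much of the appeal of wavelet shrinkage is that one fixed transform, followed by a separate decision about each coefficient, handles features of very different sizes. Fan, Hall, Martin and Patil (1999) tested this property on a smooth curve carrying finitely many spikes $\gamma_j\{\omega_j(x-x_j)\}$, with frequencies $\omega_j$ that grow with the sample size $n$. For $r$-smooth profiles, the optimal mean squared error at a spike of frequency $\omega$ is $(\omega/n)^{2r/(2r+1)}$. They showed that a wavelet estimator tuned to the smooth background attains this rate with $n$ replaced by $n/\log n$.

In images and volumes, a sharp feature may be a dot, a filament, a sheet or anything in between. The corresponding model on $\mathbb R^d$ is

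$$f(x)=f_0(x)+\sum_{j=1}^N\gamma_j\{\Omega_j(x-x_j)\},\tag{1.1}$$

where the $\Omega_j$ are unknown matrices. The role of frequency is played by an upper bound $\omega$ for $|\det\Omega_j|$.

Isotropic wavelets are known to be inefficient for elongated features, and many directional systems have been designed to replace them. Does the one-dimensional conclusion hold for *some* system, perhaps one not yet invented? If it does not, how well can the best system do? We answer both questions for tight frames, in every dimension.

### 1.2. Estimation of dots, sheets and filaments

The obstruction can be described informally. Dots of diameter $1/\lambda$ and sheets of thickness $1/\lambda$, taken in all positions and orientations, span essentially the same space of functions. Yet each dot is nearly orthogonal to each sheet. A frame that concentrates the energy of dots in a few coefficients must therefore spread the energy of sheets, and conversely. Once the energy is spread thinly enough, the coefficients fall below the noise level. Shrinking them then causes bias, and keeping them regardless of their size causes variance.

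In three dimensions the same conflict occurs between two families of filaments of equal length and thickness. It then does not help to know the size of the feature in advance.

### 1.3. Main results

We use the white noise model, the Fourier smoothness condition (2.2), and worst-case pointwise mean squared error. Logarithmic factors are ignored in this summary. Put

$$\rho=\frac{2r}{2r+d},\qquad k=\lceil d/2\rceil,\qquad \beta_d=2-\frac1k,\qquad 
\kappa=\begin{cases} r/(5r+2),& d=2,\\ (k-1)/(2k-1),& d\ne2.\end{cases}\tag{1.2}$$

The minimax rate is $(\omega/n)^\rho$ for $\omega\le n$, and it can be attained without knowing $r$ or $\omega$ (Theorem 2.3). For term-by-term shrinkage in a tight frame, with the frame and the rules chosen independently of the data, Theorems 2.1 and 2.2 give matching bounds in three settings.

(a) *Both $r$ and $\omega$ known.* The best rate is $(\omega^{\beta_d}/n)^\rho$, for $\omega^{\beta_d}\le n$.

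(b) *Only $r$ known.* The smallest penalty $P$ for which the rate $(P\omega/n)^\rho$ holds simultaneously for all $\omega$ is $P=n^\kappa$.

(c) *Neither known.* The rate $(\omega^\beta/n)^{2r/(2r+D)}$ can be attained simultaneously for all $r$ and $\omega$ if and only if

$$D\ge d,\qquad \beta\ge\frac{2d}{d+1},\qquad \beta+D\ge2d.\tag{1.3}$$

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\beta_d$ | 1 | 1 | 3/2 | 3/2 | 5/3 | 5/3 |
| $\kappa$ | 0 | $r/(5r+2)$ | 1/3 | 1/3 | 2/5 | 2/5 |

Thus the penalty for shrinkage is logarithmic only on the line. In the plane, each value of $\omega$ has a nearly optimal frame, but no frame serves all values. From three dimensions on, every frame loses a power of $\omega$, even when $\omega$ is known.

### 1.4. Background

Wavelet shrinkage and the "Bumps" test function are due to Donoho and Johnstone (1994). Block thresholding was developed by Hall, Kerkyacharian and Picard (1998) and Cai (1999). Lepski (1990) and Brown and Low (1996) showed that pointwise adaptation costs every estimator a logarithm. Serdyukova (2026) found a logarithmic cost for an unknown orientation in multi-index models. Cai (2008) showed that term-by-term rules in a given wavelet basis also lose a logarithm in global risk. Anisotropy along the coordinate axes was treated by Neumann (2000) and by Kerkyacharian, Lepski and Picard (2001).

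The frames in our upper bounds follow the construction of curvelets (Candès and Donoho (2004)) and $\alpha$-curvelets (Grohs, Keiper, Kutyniok and Schäfer (2016)). Our contribution there is the choice of aspect ratios and the pointwise analysis. Erb, Hangelbroek and Ron (2019) studied the reverse problem of approximating curvelets by anisotropic Gaussian bumps.

The closest earlier lower bounds are of two kinds. Some concern particular systems, as do those of Schäfer (2016) for $\alpha$-curvelets. Others apply to all bases and rest on embedding a large hypercube in the function class (Donoho (1993, 2001)). A hypercube is hard for every estimator, so that method does not separate shrinkage from other procedures.

We use an uncertainty principle instead. It is related to those of Donoho and Stark (1989) and Elad and Bruckstein (2002), which say that one vector cannot be sparse in two incoherent bases. Ours says that two incoherent families cannot both be approximately sparse in one frame. Pudlák (2000) proved results in a similar spirit for exact sparse factorizations of matrices. Donoho and Kutyniok (2013) used the incoherence of points and curves to separate them.

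## 2. Estimators Based on Frame Shrinkage

### 2.1. Model and targets

We observe

$$dY(x)=f(x)\,dx+n^{-1/2}dW(x),\qquad x\in\mathbb R^d,\quad n\ge2,\tag{2.1}$$

where $W$ is Gaussian white noise. Write $B$ for the closed unit ball, $\|\cdot\|$ for the $L^2$ norm, and $\mathcal Ff(\xi)=\int f(x)e^{-2\pi i\xi\cdot x}dx$.

For $r>0$, let $\Gamma_r$ be the set of real continuous functions $\gamma$ that are supported in $B$ and satisfy

$$\int(1+|\xi|)^r\,|\mathcal F\gamma(\xi)|\,d\xi\le1.\tag{2.2}$$

For integer $r$, this implies that $\gamma$ has $r$ bounded derivatives.

Fix $N\ge1$. For $\omega\ge1$, let $\mathcal S(r,\omega)$ be the set of functions (1.1) in which $f_0,\gamma_1,\dots,\gamma_N\in\Gamma_r$, the singular values of each $\Omega_j$ are at least 1, and $|\det\Omega_j|\le\omega$. For an estimator $\hat f$, put

$$R(f)=\sup_{x\in B}E_f\{\hat f(x)-f(x)\}^2,\qquad R_n(r,\omega)=\sup_{f\in\mathcal S(r,\omega)}R(f).$$

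Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $d$, $r$ and $N$.

### 2.2. Shrinkage estimators

A countable family $\{\phi_i\}$ of nonzero real functions is a *tight frame* if $\sum_i\langle f,\phi_i\rangle^2=\|f\|^2$ for all $f\in L^2(\mathbb R^d)$. Then $f=\sum\theta_i\phi_i$ with $\theta_i=\langle f,\phi_i\rangle$, and $y_i=\int\phi_i\,dY$ is unbiased for $\theta_i$.

Partition the indices into blocks $I$, each consisting of at most $\ell$ mutually orthogonal functions with a common norm $\sigma_I$. Write $y_I=(y_i)_{i\in I}$. A *shrinkage estimator with block size $\ell$* is

$$\hat f=\sum_I s_I(|y_I|)\sum_{i\in I}y_i\phi_i,\tag{2.3}$$

where the $s_I:[0,\infty)\to[0,1]$ are measurable and all but finitely many vanish identically. The frame, the blocks and the functions $s_I$ are non-random, but may depend on $n$.

The case $\ell=1$ is term-by-term shrinkage, and it places no restriction on the tight frame. It includes hard and soft thresholding with a different threshold for every coefficient. It also allows any finite set of coefficients to be left unthresholded, as happens below a primary resolution level. Finite averages of estimators (2.3) are again of that form, so averaging over shifts and rotations is covered.

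### 2.3. Directional frames

A *width function* assigns a number $m=m(\lambda)\in[1,\lambda]$ to each $\lambda\in\{1,2,4,\dots\}$. We construct a frame whose elements at frequency $\lambda$ have thickness $1/\lambda$ in one direction and extent $1/m$ in the others.

Take smooth radial functions $U_\lambda\ge0$ with $\sum U_\lambda^2=1$. Here $U_1$ is supported in $|\xi|\le4$, and for $\lambda\ge2$ the function $U_\lambda(\xi)=U(\xi/\lambda)$ is supported in $\lambda\le|\xi|\le4\lambda$. Let $\chi\ge0$ be smooth and radial, equal to 1 on $B$ and to 0 outside $2B$.

For $\lambda\ge2$, put $\vartheta=m/\lambda$ and let $e$ range over a maximal $\vartheta$-separated subset of the unit sphere. Define

$$V_e(\xi)=\sum_{\pm}\chi\Big(\frac{\xi/|\xi|\pm e}{\vartheta}\Big),\qquad w_{\lambda e}=U_\lambda V_e\Big/\Big(\sum_{e'}V_{e'}^2\Big)^{1/2}.$$

For $\lambda=1$, use a single direction $e$ and put $w_{1e}=U_1$. The windows $w_{\lambda e}$ are even, their squares sum to 1, and their supports have bounded overlap.

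Let $H=H_{\lambda e}$ be the symmetric matrix with eigenvalue $\lambda$ on $e$ and $m$ on $e^\perp$. The function $\eta\mapsto w_{\lambda e}(H\eta)$ is supported in $10B$. Its derivatives of each order are bounded uniformly in $\lambda$, $e$ and $m$. This is because, for $\lambda\ge2$, every derivative of $\eta\mapsto H\eta/|H\eta|$ is $O(\vartheta)$ on the support.

For $i=(\lambda,e,\nu)$ with $\nu\in\mathbb Z^d$, define

$$\mathcal F\phi_i(\xi)=(20^d\det H)^{-1/2}\,w_{\lambda e}(\xi)\exp\big(-2\pi\sqrt{-1}\;\nu\cdot H^{-1}\xi/20\big).\tag{2.4}$$

These functions are real and have norm at most 1. Parseval's identity on each set $H[-10,10]^d$ shows that they form a tight frame. Our estimator is

$$\hat f=\sum_{\lambda\le n}\ \sum_e\ \sum_{|\nu|\le40n}y_i\,1(|y_i|>\tau)\,\phi_i,\qquad \tau=C_0(n^{-1}\log n)^{1/2},\tag{2.5}$$

where $C_0$ is a sufficiently large constant depending only on $d$.

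### 2.4. Upper bounds to convergence rates

Recall the exponents defined in (1.2).

**Theorem 2.1.** *Let $\hat f$ be given by* (2.5).

(a) *There is a width function, depending on $n$, $r$ and $\omega$, for which*
$$R_n(r,\omega)\le C(\log n)^3(\omega^{\beta_d}/n)^\rho.$$

(b) *There is a width function, depending on $n$, and also on $r$ if $d=2$, for which*
$$R_n(r,\omega)\le C(\log n)^3(n^\kappa\omega/n)^\rho\quad\text{for all }\omega\ge1.$$

(c) *Let $1/(d+1)\le\alpha\le1$, $\beta=1+(d-1)\alpha$ and $D=2d-\beta$. With $m(\lambda)=\lambda^\alpha$,*
$$R_n(r,\omega)\le C(\log n)^3(\omega^\beta/n)^{2r/(2r+D)}\quad\text{for all }r>0,\ \omega\ge1.$$

**Remark 2.1.** *The width function as a smoothing parameter.* In the plane, the frame used for (a) is isotropic at low frequencies. At higher frequencies its elements become thinner and longer while their area stays constant. That area must be matched to $\omega$, which explains why adaptation has a price.

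**Remark 2.2.** *The range of scaling laws.* As $\alpha$ varies in (c), the pair $(\beta,D)$ runs through all minimal points of the region (1.3). The choice $\alpha=1$ gives isotropic wavelets. The choice $\alpha=1/(d+1)$ gives the smallest $\beta$. In the plane its elements obey width $=$ length$^3$, whereas curvelets obey width $=$ length$^2$.

### 2.5. Lower bounds to convergence rates

Our main result shows that no other frame or shrinkage rule improves these exponents. It assumes no localization, smoothness or multiscale structure of the frame.

**Theorem 2.2.** *Let $\hat f$ be any shrinkage estimator* (2.3) *with block size $\ell$, and put $n'=\ell n$.*

(a) *For every $r>0$ and $\omega\ge1$,*
$$R_n(r,\omega)\ge c\,\{\min(1,\omega^{\beta_d}/n')\}^\rho.$$

(b) *For every $r>0$ there is an $\omega$, with $1\le\omega\le C(n')^{1-\kappa}$, such that*
$$R_n(r,\omega)\ge c\,\{(n')^\kappa\omega/n'\}^\rho.$$

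(c) *Let $\beta,D>0$. Suppose that one sequence of shrinkage estimators, with $\ell=n^{o(1)}$, satisfies*
$$R_n(r,\omega)\le C_{r,\epsilon}\,n^\epsilon(\omega^\beta/n)^{2r/(2r+D)}\tag{2.6}$$
*for all $r>0$, $\epsilon>0$, $\omega\ge1$ and $n\ge2$. Then* (1.3) *holds.*

**Remark 2.3.** *Filaments.* For $d=3$ and large $\omega$, the proof of (a) uses only the zero function and spikes whose matrices have singular values of order $(\omega^{1/2},\omega^{1/2},1)$. On such spikes, the linear estimator that keeps all frequencies up to $CM\omega^{1/2}$ has risk $O(M^{-2r}+M^3\omega^{3/2}/n)$. Optimizing over $M$ gives the rate in (a). So for straight filaments of known thickness in space, no term-by-term shrinkage estimator has a better worst-case pointwise rate than an isotropic kernel estimator.

**Remark 2.4.** *The effect of serving the background.* Taking $D=d$ in (2.6) asks for the optimal exponent on smooth targets, for every $r$. Part (c) then forces $\beta\ge d$, which is the value for isotropic wavelets. Every gain over wavelets in $\beta$ is paid for by an equal increase in the effective dimension $D$.

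**Remark 2.5.** *Scope.* The profiles in the proof are multiples and dilates of one $C^\infty$ function. Theorem 2.2 therefore also holds with a Hölder ball of order $r$ in place of $\Gamma_r$. The upper bounds do use (2.2). We make no claim about non-tight frames, frames or thresholds selected from the whole data set, or sampling models other than (2.1).

### 2.6. Empirical choice of a frequency set

The losses in Theorem 2.2 are caused by the form of the estimator. To show this we use a version of the selection method of Goldenshluger and Lepski (2008), for which we claim no novelty.

For a bounded symmetric set $F\subset\mathbb R^d$ of volume $|F|$, put
$$\tilde f_F(x)=\int(\mathcal F^{-1}1_F)(x-z)\,dY(z),\qquad p(F)=C_1(|F|\,n^{-1}\log n)^{1/2}.$$
Let $\mathcal E$ consist of all unions of $N+1$ sets of the form $AB$, where $A$ is an integer matrix with entries bounded by $3dn$. At the point $x$, let $\hat F$ minimize

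$$T(F)=\max_{F'\in\mathcal E}\{|\tilde f_{F'\setminus F}(x)|-p(F')\}_++p(F)$$

over $\mathcal E$, and estimate $f(x)$ by $\tilde f_{\hat F}(x)$.

**Theorem 2.3.** *If $C_1=C_1(d,N)$ is large enough, this estimator satisfies $R_n(r,\omega)\le C(\omega n^{-1}\log n)^\rho$ for all $r>0$ and $\omega\ge1$. Every estimator, of any form, satisfies $R_n(r,\omega)\ge c(\omega/n)^\rho$ for $1\le\omega\le n$.*

In particular, let $d\ge3$ and $n^{1/\beta_d}\le\omega=o(n/\log n)$. Then $R_n(r,\omega)\to0$ for this estimator, while $R_n(r,\omega)\ge c$ for every term-by-term shrinkage estimator.

## 3. Proofs

### Proof of Theorem 2.1

*Step 1: a bound for every width function.* Let $M\ge1$ satisfy $\omega M\le n$. Call $(\lambda,b_2,\dots,b_d)$ *feasible* if $\lambda\in\{1,2,4,\dots\}$ and

$$\min(M,\lambda)\le b_l\le\lambda\quad(2\le l\le d),\qquad \lambda b_2\cdots b_d\le\omega M^d.\tag{3.1}$$

Feasibility implies $\lambda\le\omega M$. With $m=m(\lambda)$, put

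$$Q=\lambda\prod_{l=2}^d\max(m,\,b_l^2/m),$$

and let $Q^*\ge1$ be the supremum of $Q$ over feasible points. We claim that

$$R_n(r,\omega)\le C\{M^{-2r}+Q^*n^{-1}(\log n)^3\},\tag{3.2}$$

and also that $R_n(r,\omega)\le C$ for all $\omega\ge1$.

The uniform smoothness of the rescaled windows gives
$$|\phi_i(x)|\le C(\det H)^{1/2}(1+|Hx-\nu/20|)^{-d-1}.$$
Hence

$$\sum_\nu|\phi_i(x)|\le C(\det H)^{1/2},\qquad \sum_{|\nu|>40n}|\phi_i(x)|\le Cn^{-1}(\det H)^{1/2},\tag{3.3}$$

where the second bound requires $x\in B$ and $\lambda\le n$. By (2.4), $|\langle h,\phi_i\rangle|\le(\det H)^{-1/2}\int|\mathcal Fh|\,w_{\lambda e}$ for any $h\in L^2$. Since the windows have bounded overlap,

$$\sum_i|\langle h,\phi_i\rangle|\,|\phi_i(x)|\le C\|\mathcal Fh\|_1.\tag{3.4}$$

Let $\varepsilon_i=y_i-\theta_i$. Considering kept and discarded coefficients separately shows that
$$|y_i1(|y_i|>\tau)-\theta_i|\le2\min(|\theta_i|,\tau)+3|\varepsilon_i|\,1(|\varepsilon_i|>\tau/2).$$
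The last term has root mean square at most $Cn^{-C_0^2/32}$. The sum (2.5) has $O(n^{2d})$ terms, and in each of them $|\phi_i|\le Cn^{d/2}$. For large $C_0$, Minkowski's inequality therefore gives

$$[E\{\hat f(x)-f(x)\}^2]^{1/2}\le2{\sum}'\min(|\theta_i|,\tau)|\phi_i(x)|+{\sum}''|\theta_i\phi_i(x)|+C/n.\tag{3.5}$$

Here $\sum'$ runs over the indices in (2.5), and $\sum''$ over the rest. The norm $\|\mathcal F\cdot\|_1$ is invariant under affine changes of variable, so $\|\mathcal Ff\|_1\le N+1$. Thus (3.4) and (3.5) give $R_n(r,\omega)\le C$.

Let $\Omega_0$ be the identity matrix, and put $F_j=M\Omega_j^{\mathsf T}B$ and $F=\bigcup_{j=0}^NF_j$. By (2.2),

$$\int_{F^c}|\mathcal Ff|\le(N+1)M^{-r}.\tag{3.6}$$

Split $f$ into its components with frequencies inside and outside $F$. By (3.4), the outside component contributes $O(M^{-r})$ to (3.5). The inside component has no nonzero coefficient with $\lambda>n$, because $F\subset nB$. By (3.3), it contributes $O(1/n)$ to $\sum''$. Its contribution to $\sum'$ is at most

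$$C\tau\sum_{j=0}^N\sum_{\lambda\le n}G_{j\lambda}\,(\lambda m^{d-1})^{1/2},\tag{3.7}$$

where $G_{j\lambda}$ is the number of directions $e$ for which $w_{\lambda e}$ does not vanish on $F_j$.

To bound $G_{j\lambda}$, use coordinates along the axes of $F_j$, whose semi-axes are $a_1\ge\dots\ge a_d\ge M$. If $G_{j\lambda}>0$ then $\lambda\le a_1$, so the numbers $b_l=\min(a_l,\lambda)$ give a feasible point. Each direction counted satisfies $|e_l|\le(b_l+2m)/\lambda$ for all $l$.

Group these directions by the index $l_0$ and the sign of their largest coordinate in absolute value. On each group, deleting coordinate $l_0$ is a bi-Lipschitz map. The directions are $(m/\lambda)$-separated, so the group has at most $C\prod_{l\ne l_0}(1+b_l/m)$ members. If the group is nonempty then $b_{l_0}+2m\ge\lambda d^{-1/2}$, and hence $1+b_1/m\le C(1+b_{l_0}/m)$. Consequently
$$G_{j\lambda}\le C\prod_{l\ge2}(1+b_l/m),\qquad G_{j\lambda}^2\,\lambda m^{d-1}\le CQ^*.$$
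There are $O(\log n)$ values of $\lambda$ in (3.7), and (3.2) follows.

In the remaining steps, whenever $\lambda>M$ we write $\lambda=M\lambda'$, $b_l=Mb_l'$ and $m=Mm'$. Then (3.1) becomes

$$1\le b_l'\le\lambda',\qquad\lambda'\prod b_l'\le\omega.\tag{3.8}$$

*Step 2: part* (a). Since the risk is bounded, we may assume $\omega^{\beta_d}\le n$. Take $M=(n/\omega^{\beta_d})^{1/(2r+d)}$. By (3.2), it suffices to arrange that $Q'=Q/M^d\le\omega^{\beta_d}$.

For $\lambda\le M$ take $m=\lambda$, which gives $Q'\le1$. For $\lambda'>\omega^{1/k}$ take $m'=1$, which gives $Q'\le\omega^2/\lambda'\le\omega^{\beta_d}$. It remains to treat $1<\lambda'\le\omega^{1/k}$.

If $d=2k-1$, take $m'=\lambda'$. Then $Q'=(\lambda')^{2k-1}\le\omega^{\beta_d}$.

If $d=2k$ and $\lambda'\le\omega^{1/(k+1)}$, again take $m'=\lambda'$. Then $Q'\le\omega^{2k/(k+1)}\le\omega^{\beta_d}$.

If $d=2k$ and $\omega^{1/(k+1)}<\lambda'\le\omega^{1/k}$, take $m'=\omega/(\lambda')^k$, which lies in $[1,\lambda']$. Let $h$ be the number of indices with $b_l'>m'$. By (3.8),
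$$Q'\le\lambda'\,[\min\{(\lambda')^h,\ \omega/\lambda'\}]^2\,(m')^{2k-1-2h}.$$
For $h\ge k$ this is at most $\omega^2/(\lambda'm')$. For $h<k$ it is at most $(\lambda')^{2k-1}m'$. Both quantities equal $\omega(\lambda')^{k-1}$, which is at most $\omega^{\beta_d}$.

*Step 3: part* (b). Put $P=n^\kappa$ and $n_1=n/P$. We may assume $\omega\le n_1$. Take
$$M=(n_1/\omega)^{1/(2r+d)},\qquad X=\omega M^d=n_1M^{-2r}\le n_1.$$
It suffices to show that $Q\le PX$, since then $Q/n\le M^{-2r}=(P\omega/n)^\rho$.

Suppose first that $d\ne2$, so that $P=n_1^{(k-1)/k}$. We have
$$Q=K\lambda\prod b_l\le KX,\qquad\text{where } K=\prod_{l\ge2}\max(m/b_l,\ b_l/m).$$
We choose $m$ so that $K\le P$ whenever $1\le b_l\le\lambda$ and $\lambda\prod b_l\le n_1$.

For $\lambda>n_1^{1/k}$ take $m=1$. Then $K\le n_1/\lambda\le P$.

If $d=2k-1$ and $\lambda\le n_1^{1/k}$, take $m=\lambda^{1/2}$. Then $K\le\lambda^{k-1}\le P$.

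If $d=2k\ge4$ and $\lambda\le n_1^{1/(k+1)}$, take $m=\lambda^{1/2}$. Then $K\le n_1^{(2k-1)/(2k+2)}\le P$, because $k\ge2$.

If $d=2k\ge4$ and $n_1^{1/(k+1)}<\lambda\le n_1^{1/k}$, take $m=(n_1/\lambda^k)^{1/2}$, which lies in $[1,\lambda^{1/2}]$. Let $h$ be the number of indices with $b_l>m$. Treating $h\ge k$ and $h<k$ separately, we get
$$K\le\min(\lambda^h,\ n_1/\lambda)\,m^{2k-1-2h}\le\lambda^{k-1}m=n_1^{1/2}\lambda^{k/2-1}\le P.$$

Now let $d=2$, so that $P^2=n_1^{r/(2r+1)}$. Take $m=\max\{1,\ \min(\lambda,n_1/\lambda)/P\}$. Since $b_2\le\min(\lambda,n_1/\lambda)\le Pm$, we have $\lambda b_2^2/m\le P\lambda b_2\le PX$. Next, $\lambda\le\omega M=X/M$, so
$$\frac{\min(\lambda^2,n_1)}{X}\le\min(n_1M^{-2r-2},\ M^{2r})\le n_1^{r/(2r+1)}=P^2.$$
Hence $\lambda m=\max\{\lambda,\ \min(\lambda^2,n_1)/P\}\le PX$. Together these give $Q\le PX$.

*Step 4: part* (c). Assume $\omega^\beta\le n$ and take $M=(n/\omega^\beta)^{1/(2r+D)}$. Note that $D=1+(d-1)(2-\alpha)$.

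For $\lambda\le M$ we have $Q=\lambda^D\le M^D$. For $\lambda>M$, (3.8) gives
$$\max(m,\ b_l^2/m)\le M^{2-\alpha}(\lambda')^\alpha(b_l')^{2-2\alpha}.$$
The condition $\alpha\ge1/(d+1)$ is equivalent to $2-2\alpha\le\beta$. Therefore
$$Q\le M^D\Big(\lambda'\prod b_l'\Big)^\beta\le M^D\omega^\beta,$$
and (3.2) completes the proof. ∎

### Proof of Theorem 2.2

Fix the estimator (2.3). For $u\in L^2$, write $u_I=(\langle u,\phi_i\rangle)_{i\in I}$. For a random unit vector $u$, define
$$\mathcal L(u,s)=E\sum_I|u_I|^2\,1(|u_I|\le s\sigma_I).$$
This is the expected share of its energy that lies in small blocks. We begin with the uncertainty principle.

**Lemma 3.1.** *Let $u$ and $v$ be independent random unit vectors in $L^2$. Suppose that, for positive numbers $A_0$, $A_1$, $\Lambda$ and $\mu$,*

(i) *$E\langle u,\phi\rangle^2$ and $E\langle v,\phi\rangle^2$ are at most $A_1\|\phi\|^2/\Lambda$ for all $\phi\in L^2$;*

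(ii) *$E\langle u,v\rangle^2\ge A_0/\Lambda$;*

(iii) *$|\langle u,v\rangle|\le\mu$ almost surely.*

*If $s,t>0$ and $st\ge2\ell\mu A_1/A_0$, then $\max\{\mathcal L(u,s),\mathcal L(v,t)\}\ge\epsilon_0$, where $\epsilon_0=(A_0/4A_1)^2$.*

**Proof.** For a square-integrable real function $a(u)$, condition (i) and duality give $\|E\,a(u)u\|^2\le(A_1/\Lambda)Ea(u)^2$. The same holds for $v$. By independence,

$$|E\{\langle u,v\rangle a(u)b(v)\}|=|\langle E\,a(u)u,\ E\,b(v)v\rangle|\le(A_1/\Lambda)\{Ea(u)^2\,Eb(v)^2\}^{1/2}.\tag{3.9}$$

Write $u_I=u_I'+u_I''$, where $u_I'=u_I1(|u_I|\le s\sigma_I)$. Split $v_I$ in the same way at level $t\sigma_I$. Since the frame is tight,
$$E\langle u,v\rangle^2=\sum_IE\{\langle u,v\rangle\,(u_I'\cdot v_I+u_I''\cdot v_I'+u_I''\cdot v_I'')\}.$$

Apply (3.9) to each coordinate of the first two products, and then apply the Cauchy–Schwarz inequality to the sums. These two products contribute at most $(A_1/\Lambda)\{\mathcal L(u,s)^{1/2}+\mathcal L(v,t)^{1/2}\}$.

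By (i), $E|u_I|^2\le\ell A_1\sigma_I^2/\Lambda$. Hence, by (iii) and independence, the third product contributes at most
$$\mu\sum_IE|u_I''|\,E|v_I''|\le\mu\sum_I\frac{E|u_I|^2\,E|v_I|^2}{st\,\sigma_I^2}\le\frac{\ell\mu A_1}{st\,\Lambda}\le\frac{A_0}{2\Lambda}.$$
Comparison with (ii) gives $\mathcal L(u,s)^{1/2}+\mathcal L(v,t)^{1/2}\ge A_0/(2A_1)$. ∎

The next lemma shows that energy in small blocks causes either bias or variance.

**Lemma 3.2.** *Let $u$ be a random unit vector that is supported in $B$ and satisfies* (i), *with $\mathcal L(u,s)\ge\epsilon_0$. Let $0<A\le s^{-1}n^{-1/2}$. Then either $R(0)\ge c\Lambda/n$, or some realization of $u$ satisfies $R(Au)\ge cA^2/\|u\|_1^2$. Here $c$ depends only on $d$, $A_1$ and $\epsilon_0$.*

**Proof.** Let $Z$ be a standard normal vector of the same dimension as $y_I$. Put
$$q(Z)=1-s_I(\sigma_In^{-1/2}|Z|),\qquad c_I=1-E\{q(Z)Z_1^2\}\in[0,1].$$
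The function $q$ is nonnegative and radial. So for every vector $\eta$,
$$E\{q(\eta+Z)\,(\eta+Z)\cdot\eta\}=e^{-|\eta|^2/2}E\{q(Z)(Z\cdot\eta)\sinh(Z\cdot\eta)\}\ge e^{-|\eta|^2/2}(1-c_I)|\eta|^2.$$

Take $f=Au$ and $\eta=n^{1/2}Au_I/\sigma_I$. Then $|\eta|\le1$ whenever $|u_I|\le s\sigma_I$. Every block makes a nonnegative contribution, and so

$$\langle f-E_f\hat f,\ f\rangle\ge e^{-1/2}A^2\sum_I(1-c_I)|u_I|^2\,1(|u_I|\le s\sigma_I).\tag{3.10}$$

Put $\Delta=\sum_Ic_IE|u_I|^2$. If $\Delta\le\epsilon_0/2$, the right side of (3.10) has expectation at least $e^{-1/2}A^2\epsilon_0/2$. The left side is at most $R(f)^{1/2}A\|u\|_1$. This gives the second alternative.

Suppose instead that $\Delta>\epsilon_0/2$. Let $\pi_j$ be the nonzero eigenvalues of the operator $E(u\otimes u)$, with orthonormal eigenfunctions $\psi_j$. The $\psi_j$ are supported in $B$. Also $\sum\pi_j=1$ and $\pi_j\le A_1/\Lambda$, so $\sum\pi_j^2\le A_1/\Lambda$.

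Under $f=0$, Gaussian regression of $\int\psi_j\,dW$ on each $y_I$ gives
$$E_0\Big\{\langle\hat f,\psi_j\rangle\int\psi_j\,dW\Big\}=n^{-1/2}\sum_Ic_I|(\psi_j)_I|^2.$$
Multiply by $\pi_j$ and sum over $j$. The Cauchy–Schwarz and Bessel inequalities yield
$$n^{-1/2}\Delta\le\Big(\sum\pi_j^2\Big)^{1/2}\Big(E_0\int_B\hat f^2\Big)^{1/2}\le\{A_1|B|\,R(0)/\Lambda\}^{1/2}.$$
This gives the first alternative. ∎

*The random spikes.* Let $h\ge0$ be a nonzero, even, $C^\infty$ function supported in $[-1/d,1/d]$. Put
$$g(x)=h^{(d)}(x_1)h(x_2)\cdots h(x_d),$$
with $h$ scaled so that $\|g\|=1$. Then $g$ is supported in $B$, and there is a constant $c_r>0$ such that

$$\delta g(t\,\cdot)\in\Gamma_r\quad\text{whenever }t\ge1\text{ and }0\le\delta\le c_rt^{-r}.\tag{3.11}$$

From now on $\lambda\ge1$ is any real number. Let $J\subset\{1,\dots,d\}$ contain 1 and have $j$ elements. For $a\in[-1,1]^{J^c}$, define a matrix $\Theta$ by
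$$(\Theta x)_1=\lambda\Big(x_1+\sum_{l\notin J}a_lx_l\Big),\qquad(\Theta x)_l=\lambda x_l\ \ (l\in J\setminus\{1\}),\qquad(\Theta x)_l=x_l\ \ (l\notin J).$$
Then $\det\Theta=\lambda^j$, and $\Theta^{-1}$ has operator norm at most $L=d+1$.

For $M\ge M_0=8L$, let $\mathcal G_j(\delta)$ be the set of all functions $\delta g\{M\Theta(x-z)\}$ with $|J|=j$ and $|z|\le1/2$. Each is supported within distance $1/8$ of $z$, and hence in $B$. Apply (3.11) with $\Omega$ equal, in turn, to $L\Theta$, $M\Theta$ and the identity. This gives

$$\mathcal G_j(\delta)\subset\mathcal S(r,L^d\lambda^j)\quad\text{if }\delta\le c_rM^{-r},\tag{3.12}$$

$$\mathcal G_j(\delta)\subset\mathcal S(r,M^d\lambda^j)\quad\text{if }\delta\le c_r,\tag{3.13}$$

$$\mathcal G_d(\delta)\subset\mathcal S(r,1)\quad\text{if }\delta\le c_r(M\lambda)^{-r}.\tag{3.14}$$

**Lemma 3.3.** *There are constants $c_0,c>0$, depending only on $d$, with the following property. Let $j,j'\ge1$ with $j+j'\le d+1$, and let $\lambda\ge1$ and $M\ge M_0$. Suppose that positive numbers $K,K',\delta,\delta'$ satisfy*
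$$KK'\le\lambda^{j+j'-2},\qquad\delta^2\le c_0KM^d\lambda^j/n',\qquad(\delta')^2\le c_0K'M^d\lambda^{j'}/n'.$$
*Then at least one of the following holds:*

(A) *$R(f)\ge c\delta^2$ for some $f\in\mathcal G_j(\delta)$;*

(B) *$R(f)\ge c(\delta')^2$ for some $f\in\mathcal G_{j'}(\delta')$;*

(C) *$R(0)\ge c(M\lambda)^d/n'$.*

**Proof.** Choose sets $J$ and $J'$, of sizes $j$ and $j'$, with $J\cap J'=\{1\}$. Let
$$u(x)=(M^d\lambda^j)^{1/2}g\{M\Theta(x-z)\},$$
where $a$ is uniform on $[-1,1]^{J^c}$ and $z$ is independent and uniform on $\frac12B$. Define $v$ in the same way from $J'$, with independent variables $a'$ and $z'$. We verify the conditions of Lemma 3.1 with $\Lambda=(M\lambda)^d$.

Put $S_u(\xi)=E|\mathcal Fu(\xi)|^2$. A change of variables, followed by integration over $a$, gives
$$\Lambda S_u(M\lambda\zeta)=|2\pi\zeta_1|^{2d}\prod_{l\in J}|\mathcal Fh(\zeta_l)|^2\ \prod_{l\notin J}\Big\{\frac1{2|\zeta_1|}\int_{\lambda(\zeta_l-|\zeta_1|)}^{\lambda(\zeta_l+|\zeta_1|)}|\mathcal Fh|^2\Big\}.$$
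The right side is at most $C|\zeta_1|^{d+j}|\mathcal Fh(\zeta_1)|^2$, which is bounded.

The right side is also bounded below on the box where $1/16\le\zeta_1\le1/8$ and $|\zeta_l|\le1/32$ for $l\ge2$. Indeed, $\mathcal Fh$ is positive on $[-1/8,1/8]$, and each range of integration contains $[-1/32,1/32]$. The same statements hold for $S_v$, with the same box. Therefore
$$\sup S_u\le C/\Lambda,\qquad \sup S_v\le C/\Lambda,\qquad\int S_uS_v\ge c/\Lambda.$$

The density of $z$ is bounded. By Plancherel's theorem, $E\langle u,\phi\rangle^2\le C\int S_u|\mathcal F\phi|^2$, and likewise for $v$. This proves (i).

Given $a$ and $a'$, the product $\langle u,v\rangle$ depends only on $z-z'$, and it vanishes unless $|z-z'|\le1/4$. On that ball the density of $z-z'$ is bounded below. Plancherel's theorem gives $E\langle u,v\rangle^2\ge c\int S_uS_v$, which proves (ii).

Now consider the intersection of the supports of $u$ and $v$. On it, each of the $j+j'-2$ coordinates in $(J\cup J')\setminus\{1\}$ is confined to an interval of length $2/(M\lambda)$. Each coordinate outside $J\cup J'$ is confined to an interval of length $2/M$. Given all of these, $x_1$ is confined to an interval of length $2/(M\lambda)$. The intersection thus has volume at most $2^dM^{-d}\lambda^{1-j-j'}$. Hence (iii) holds with $\mu=C\lambda^{-(j+j'-2)/2}$.

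For a large constant $C_2=C_2(d)$, Lemma 3.1 now applies with $s^2=C_2\ell/K$ and $t^2=C_2\ell/K'$. Put $c_0=1/C_2$.

Suppose that $\mathcal L(u,s)\ge\epsilon_0$. Let $A=\delta(M^d\lambda^j)^{-1/2}$, so that $Au\in\mathcal G_j(\delta)$. Then $As\le n^{-1/2}$ and $A/\|u\|_1=\delta/\|g\|_1$, so Lemma 3.2 gives (A) or (C). If instead $\mathcal L(v,t)\ge\epsilon_0$, the same argument gives (B) or (C). ∎

*Part* (a). For $\omega<L^d$, the claim follows from the lower bound in Theorem 2.3 at $\omega=1$, which is proved independently below. For $\omega\ge L^d$, apply Lemma 3.3 with
$$j=j'=k,\qquad\lambda=(\omega/L^d)^{1/k},\qquad K=K'=\lambda^{k-1},\qquad M=M_0\{\max(1,n'/\omega^{\beta_d})\}^{1/(2r+d)}.$$
We have $M^d\lambda^{2k-1}/n'\ge cM^{-2r}$. So we may take $\delta=\delta'$ equal to a small constant multiple of $M^{-r}$.

In cases (A) and (B), (3.12) gives $R_n(r,\omega)\ge cM^{-2r}$. Case (C) gives the same bound, because $d\ge2k-1$ and $0\in\mathcal S(r,\omega)$. This proves (a).

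*Part* (b). If $d\ne2$ then $1-\kappa=1/\beta_d$, and we apply (a) with $\omega=(n')^{1-\kappa}$.

For $d=2$, put $P=(n')^\kappa$ and $n_1=n'/P$, so that $P^2=n_1^{r/(2r+1)}$. We must find $\omega\le Cn_1$ such that $R_n(r,\omega)\ge c(\omega/n_1)^\rho$, where $\rho=r/(r+1)$. Apply Lemma 3.3 with
$$j=2,\qquad j'=1,\qquad K=K'=P,\qquad\lambda=P^2,\qquad M=M_0n_1^{1/(4r+2)}.$$
Then
$$(M\lambda)^2=M_0^2n_1,\qquad KM^2\lambda^2/n'=M_0^2,\qquad K'M^2\lambda/n'=M_0^2P^{-2},\qquad M^{-r}=M_0^{-r}P^{-1}.$$
We may therefore take $\delta$ to be a small constant and $\delta'=\delta/P$.

In case (A), (3.13) gives $R_n(r,\omega)\ge c$ at $\omega=M_0^2n_1$.

In case (B), (3.12) gives $R_n(r,\omega)\ge cP^{-2}=c(\lambda/n_1)^\rho$ at $\omega=9\lambda$.

In case (C), $R_n(r,1)\ge c/P\ge cn_1^{-\rho}$.

Each case supplies the required $\omega$.

*Part* (c). The lower bound in Theorem 2.3, at $\omega=1$, gives $D\ge d$. The other two inequalities in (1.3) together say that $\beta+\min(D,d\beta)\ge2d$. Suppose that this fails, and choose
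$$p>\min(D,d\beta),\qquad q>\beta,\qquad p+q=2d.$$

Apply Lemma 3.3 with
$$j=d,\qquad j'=1,\qquad M=M_0,\qquad\lambda=(n')^{1/(2d+2)},\qquad K=\lambda^{p-d},\qquad K'=\lambda^{q-1},$$
and with $\delta^2=c_1\lambda^p/n'$ and $(\delta')^2=c_1\lambda^q/n'$. The constant $c_1\le c_0$ is chosen below.

Fix $\epsilon>0$, small in terms of $d,\beta,D,p,q$. By (2.6), there is an $r_1$ such that

$$R_n(r_1,\omega)=O(n^\epsilon\omega^\beta/n)\quad\text{uniformly in }\omega\ge1.\tag{3.15}$$

Put $r_0=1+q/2$, so that $\delta^2=c_1\lambda^{-2r_0}$ and $2r_0+p=2d+2$. Choose $c_1$ so small that (3.13) applies to both $\delta$ and $\delta'$ with $r=r_1$, and (3.14) applies to $\delta$ with $r=r_0$. Since $n'=n^{1+o(1)}$, each alternative in Lemma 3.3 fails for large $n$, as follows.

Case (C) contradicts (3.15) at $\omega=1$.

Case (B) gives $R_n(r_1,M_0^d\lambda)\ge cc_1\lambda^q/n'$. This contradicts (3.15), because $q>\beta$.

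If $p>d\beta$, case (A) contradicts (3.15) in the same way, at $\omega=M_0^d\lambda^d$. Otherwise $p>D$. Then (A) and (3.14) give $R_n(r_0,1)\ge cc_1(n')^{-2r_0/(2r_0+p)}$, which contradicts (2.6). ∎

### Proof of Theorem 2.3

Fix $x$. For a bounded symmetric set $F$, the estimator $\tilde f_F(x)$ is normal, with mean $\int_F\mathcal Ff(\xi)e^{2\pi i\xi\cdot x}d\xi$ and variance $|F|/n$. Let $\zeta$ be the maximum of
$$\{|\tilde f_G(x)-E\tilde f_G(x)|-p(G)\}_+$$
over all sets $G$ that belong to $\mathcal E$ or are differences of two members of $\mathcal E$. The number of these sets and their volumes are bounded by a power of $n$ that depends only on $d$ and $N$. Hence $E\zeta^2\le C/n$ if $C_1$ is large.

Put $b(F)=\int_{F^c}|\mathcal Ff|$. For every $F\in\mathcal E$, both $T(F)$ and $|\tilde f_F(x)-f(x)|$ are at most $b(F)+p(F)+\zeta$. Moreover,
$$|\tilde f_{\hat F}(x)-\tilde f_F(x)|\le|\tilde f_{\hat F\setminus F}(x)|+|\tilde f_{F\setminus\hat F}(x)|\le T(F)+T(\hat F)\le2T(F).$$
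The error is therefore at most $3\{b(F)+p(F)+\zeta\}$. Taking $F=\{0\}$ shows that the risk is bounded, which settles the case $\omega>n/\log n$.

Otherwise, put $M=\max[1,\{n/(2\omega\log n)\}^{1/(2r+d)}]$, so that $\omega M\le 2n$, and $\omega M\le n$ once $n\ge3$. Bounded $n$ is covered by the preceding paragraph, so assume $n\ge3$. Let $H_j=M\Omega_j^{\mathsf T}$, and round the entries of $2dH_j$ to obtain an integer matrix $A_j$. The rounding error has operator norm at most $d/2$, and $H_j^{-1}$ has operator norm at most 1. So the singular values of $H_j^{-1}A_j$ lie in $[1,3d]$, and
$$H_jB\subset A_jB\subset3dH_jB.$$
The set $F=\bigcup_{j=0}^NA_jB$ belongs to $\mathcal E$. It has $|F|\le C\omega M^d$, and $b(F)\le CM^{-r}$ by (3.6). This proves the upper bound.

For the lower bound, put $t=(n/\omega)^{1/(2r+d)}$ and $f(x)=c_rt^{-r}g(t\omega^{1/d}x)$. By (3.11), $f\in\mathcal S(r,\omega)$. Since $n\|f\|^2=c_r^2$, every test between $f$ and 0 has a sum of error probabilities bounded away from zero. The two functions differ by at least $ct^{-r}$ at some point of $B$. Le Cam's two-point argument gives $R_n(r,\omega)\ge ct^{-2r}=c(\omega/n)^\rho$. ∎
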